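# Quasi-Polynomial Planning for Multiple Stopping and Scalar Convex Control under Arbitrary Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $T$ sequential rewards with an arbitrary joint law, the right to collect $K$ of them, and a simulator that can continue any history, this paper asks how many simulations a near-optimal policy needs. Previous guarantees for general $K$ are exponential in a power of $T$, $K$ or the inverse accuracy $1/\epsilon$. We show that no such dependence is necessary. First, we consider multistage programs with one scalar decision per stage and convex costs on the decision and on its change. We give an $\epsilon$-optimal policy that uses $\exp(O(\log^6(2T/\epsilon)))$ simulations, whatever the dimension and memory of the process. The policy comes from a local search between two parallel trajectories, which we prove converges geometrically. Second, for multiple stopping with any $K$, we obtain loss $\epsilon K$ with $(T/K)\exp(O(\log^6(2/\epsilon)))$ simulations per period. Finally, we show that $2^{T/2}$ simulations can be necessary without convexity. Whether a fully polynomial bound holds for general $K$ remains open.

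## 1 Introduction

### 1.1 Background

Planning with a generative model is a basic problem of reinforcement learning. The learner has no description of the environment, but can sample what happens after any situation. Sparse sampling (Kearns, Mansour and Ng 2002) acts near-optimally at a cost independent of the number of states. That cost is exponential in the horizon, and for general Markov decision processes this cannot be avoided.

Many applications have more structure. Consider an airline with $K$ seats that receives $T$ offers. The offers depend on competitors, events and all earlier offers, so the underlying state is enormous. However, the airline does not influence that state. It controls a single number, the count of seats sold. This problem is known as **multiple stopping**. Swing options, storage and inventory control have a similar form. This raises a first question:

*If the planner controls only one number, can it avoid a cost exponential in the horizon?*

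Two results give partial answers. For $K=1$, Goldberg and Chen (2018) reach error $\epsilon$ with $\exp(O(\epsilon^{-2}))\,T^{O(1/\epsilon)}$ simulations, and Chen (2021) extends their approach to constant $K$. For $K$ of order $T$, Cetin, Chen and Goldberg (2025) reach error $\epsilon T$ with $\mathrm{poly}(1/\epsilon)^{\mathrm{poly}(1/\epsilon)}$ simulations per decision.

In both results the exponential has moved from the horizon to the accuracy. The second bound is exponential in a power of $T$ as soon as we ask for error $T^{0.99}$. Neither gives an efficient policy with small error per seat when, say, $K=\sqrt T$. The following question therefore remains:

*Can multiple stopping be solved with no exponential dependence on the horizon, the budget or the accuracy?*

We show that it can.

**Theorem (Informal).** For every process with rewards in $[0,1]$ and every $K\le T$, there is a policy that loses at most $\epsilon K$ and uses $(T/K)\exp(O(\log^6(2/\epsilon)))$ simulations per period.

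For error $\epsilon T$, we may assume $K>\epsilon T$. The bound is then free of the horizon and replaces $\exp(\mathrm{poly}(1/\epsilon))$ by $\exp(\mathrm{polylog}(1/\epsilon))$. For a total error of $\epsilon$, the bound is $T\exp(\mathrm{polylog}(K/\epsilon))$.

Sections 1.2 and 1.3 review earlier work and explain the method, and Section 2 defines the model. Section 3 builds a scalar subroutine as a warm-up. Section 4 contains the main results and the lower bound. Sections 5 and 6 list open directions and conclude. The proofs are in the appendix.

### 1.2 Literature Review

**Stopping with a simulator.** Monte Carlo methods for multiple stopping include duality (Meinshausen and Hambly 2004) and nested policy iteration (Kolodko and Schoenmakers 2006; Bender and Schoenmakers 2006). We use the simulator model of Goldberg and Chen (2018). Recursive estimators also appear in the work of AmaniHamedani et al. (2026) on Bayesian stopping. The closest work is Cetin, Chen and Goldberg (2025), who run a stochastic gradient method on the scenario tree and evaluate its iterates recursively on demand. We evaluate iterates in the same way, but need only polylogarithmically many. Their result covers many resources, while ours covers one.

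**Multistage stochastic programming.** Shapiro and Nemirovski (2005) argue that the sampling cost of multistage programs generically grows exponentially with the number of stages. Polynomial bounds are known for a fixed number of stages (Swamy and Shmoys 2012; Lan and Zhou 2021). Zhang and Jaillet (2025) develop an on-demand mirror descent method for general convex programs. For a scalar state, fully polynomial schemes are known when the inputs are independent (Halman et al. 2014). For capacitated inventory control with correlated demand, Levi et al. (2008) give a 2-approximation. Our guarantees are additive and allow any dependence.

**Planning and nested expectations.** Multilevel methods give polynomial dependence on $1/\epsilon$ for a fixed discount factor (Beck et al. 2025) or a fixed nesting depth (Syed and Wang 2023; Şen, Hu and Kuhn 2026). Our warm-up borrows from Grill et al. (2019) the idea of linearizing a smoothed Bellman operator around a coarser recursive estimate. It also uses the view of policy iteration as Newton's method (Puterman and Brumelle 1979), and a self-bounding property of the kind used by Bach (2010).

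**Discrete convex minimization.** Sums of convex functions of differences can be minimized by repeatedly raising or lowering a set of coordinates by one unit. The analysis cuts the displacement to the optimum into level sets (Murota 2003; Kolmogorov and Shioura 2009). Our main lemma is a smooth, multiscale version of that decomposition. Reading linear interpolation as a random transition is standard (Kushner and Dupuis 2001).

### 1.3 Technical Difficulties and Methodological Contributions

**Few rounds of improvement.** To improve a policy one must simulate it, so the costs of successive rounds multiply. A method with $\mathrm{poly}(1/\epsilon)$ rounds therefore has exponential cost. We need geometric convergence on a problem that is neither smooth nor strongly convex.

**Long moves from two-point problems.** Shifting the number of seats sold by one may remove only a $1/K$ fraction of the optimality gap. Shifting it by many at once is infeasible, because only one offer arrives per period. We instead let the new trajectory drift between the old one and a parallel copy at distance $\sigma$. We bound its cost by linear interpolation between the two. The best drift for this bound solves a scalar recursion.

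**Smooth level sets.** We write the displacement to the optimum as a mixture, over $\sigma$, of logistic steps. Each step changes slowly enough to be realized by such a drift. As a result, one move at a random scale removes a $1/\mathrm{polylog}$ fraction of the gap. This is Lemma 3, the main new ingredient.

## 2 Problem Formulation

A process $X_1,\dots,X_T$ takes values in standard Borel spaces and is specified by arbitrary transition kernels. Write $x_t=(X_1,\dots,X_t)$ for the history. One **simulator call** takes a history $x_t$ and returns an independent continuation $(X_{t+1},\dots,X_T)$.

In period $t$ the planner sees $x_t$, may call the simulator, and chooses $y_t\in[0,1]$. We set $y_0=0$. The planner's randomness, including that of the simulator, is independent of the real process. The objective of **scalar convex control** is
$$
J(y)=\mathbb E\sum_{t=1}^T\big[h_t(y_t-y_{t-1})+g_t(y_t)\big].
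$$
Here $h_t,g_t:\mathbb R\to\mathbb R$ are convex, 1-Lipschitz, and known once $x_t$ is known. We subtract constants so that $h_t(0)=g_t(0)=0$. All dependence on histories is measurable, and we usually suppress it.

Let $J^*$ be the infimum of $J$ over policies for which $y_t$ is a function of $x_t$. Randomized policies do no better: $\mathbb E[y_t\mid x_T]$ is a function of $x_t$, and Jensen's inequality applies.

In **multiple stopping**, the history $x_t$ determines a reward $Z_t\in[0,1]$. The planner irrevocably selects at most $K$ periods, where $1\le K\le T$. The largest expected total reward is $\mathrm{OPT}$.

We count simulator calls in the worst case. The other operations in our algorithms are arithmetic, one-dimensional convex minimizations and one-dimensional integrals. These have closed forms for piecewise linear costs, including those of multiple stopping. Throughout, $\Pi$ is the projection onto $[0,1]$, and $C$ is a universal constant that may change between statements.

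## 3 A Warm-up: Estimating a Scalar Recursion

Suppose $x_t$ determines a nondecreasing, 1-Lipschitz function $\phi_t:\mathbb R\to[-1,1]$. Define
$$
D_T=0,\qquad D_{t-1}=\mathbb E[\phi_t(D_t)\mid x_{t-1}].\tag{1}
$$
Direct evaluation needs $T$ nested levels of simulation. This section reduces the depth to $O(\log^2(2T/\eta))$ for accuracy $\eta$. We use the result only as a subroutine and do not optimize it.

### 3.1 Smoothing the Recursion

Let $\xi$ have the Laplace density $e^{-|v|}/2$. For $\tau>0$, put
$$
\phi_t^\tau(c)=\mathbb E_\xi\,\phi_t(c+\tau\xi),\qquad \rho_t^\tau(c)=1-(\phi_t^\tau)'(c)\in[0,1].
$$
Let $D^\tau$ solve (1) with $\phi^\tau$ in place of $\phi$, and set $D^0=D$. Write $\Lambda=1+\ln T$.

**Lemma 1.** The following hold at every history.

(a) If $|c-\hat c|\le\tau/2$, then
$$
\big|\phi_t^\tau(c)-\phi_t^\tau(\hat c)-(1-\rho_t^\tau(\hat c))(c-\hat c)\big|\le0.15\,\tau\rho_t^\tau(\hat c).
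$$

(b) For all $\tau,\tau'\ge0$, we have $|D_t^\tau-D_t^{\tau'}|\le\Lambda|\tau-\tau'|$.

The number $\rho_t^\tau$ is the rate at which the linearized recursion forgets the future. The error in (a) is proportional to this rate, so it does not accumulate over the horizon.

### 3.2 The Recursive Estimator

Fix $\eta\in(0,1)$. Let $\tau_j=4(1-1/(8\Lambda))^j$, and let $j_*$ be the first index with $\tau_{j_*}\le\eta/(2\Lambda)$. Put
$$
\gamma=\frac{\tau_{j_*}}{40T},\qquad M=\Big\lceil\frac{1600T^2}{\gamma\tau_{j_*}^2}\Big\rceil .
$$

**Algorithm 1: $\mathrm{Est}_j(x_s)$**

1. If $j=0$ or $s=T$, return $0$.
2. Repeat the following $M$ times independently.
   - Draw a continuation of $x_s$.
   - For each $t>s$, compute $\hat c_t=\mathrm{Est}_{j-1}(x_t)$ with fresh randomness.
   - Set $Y_T=0$. For $t=T,\dots,s+1$, set
$$
Y_{t-1}=\phi_t^{\tau_j}(\hat c_t)+\big(1-\rho_t^{\tau_j}(\hat c_t)\big)(Y_t-\hat c_t).
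$$
3. Return the average of the $M$ values of $Y_s$, clipped to $[-1,1]$.

**Theorem 1.** At every history $x_s$, we have $\mathbb E|\mathrm{Est}_{j_*}(x_s)-D_s(x_s)|\le\eta$. The estimator makes at most $Q(T,\eta)=\exp(C\log^3(2T/\eta))$ simulator calls.

## 4 Quasi-Polynomial Planning for Scalar Convex Control

### 4.1 The Two-Point Problem

Fix a policy $y$. If it is randomized, append its decisions and internal variables to the history. This gives an **augmented process**, which we can simulate by running the policy on simulated paths. In this subsection, histories are those of the augmented process.

Extend the state cost beyond $[0,1]$ by the convex function
$$
\tilde g_t(v)=g_t(\Pi v)+2|v-\Pi v|.
$$
For a signed distance $\sigma\ne0$, define
$$
H_t(u)=\frac{h_t(y_t-y_{t-1}+\sigma u)-h_t(y_t-y_{t-1})}{|\sigma|},\qquad
G_t=\frac{\tilde g_t(y_t+\sigma)-\tilde g_t(y_t)}{|\sigma|}.
$$
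The function $H_t$ is convex and 1-Lipschitz, and $H_t(0)=0$.

A **switching rule** is an adapted sequence $u=(u_t^0,u_t^1)\in[0,1]^2$. Think of a particle that sits on $y$ (position 0) or on $y+\sigma$ (position 1). From position $i$, its next position is 1 with probability $u^i_t$. Its occupancy and cost are
$$
p_0=0,\qquad p_t=(1-p_{t-1})u_t^0+p_{t-1}u_t^1,\tag{2}
$$
$$
A_\sigma(u)=\mathbb E\sum_{t=1}^T\big[(1-p_{t-1})H_t(u_t^0)+p_{t-1}H_t(u_t^1-1)+p_tG_t\big].
$$
Let $A^*_\sigma=\inf_uA_\sigma(u)$. To solve this problem, put
$$
W_t^i(c)=\min_{u\in[0,1]}\{H_t(u-i)+u(G_t+c)\},\qquad \phi_t=W_t^1-W_t^0.\tag{3}
$$

**Lemma 2.**

(a) Every switching rule satisfies $J(\Pi(y+\sigma p))\le J(y)+|\sigma|A_\sigma(u)$.

(b) The function $\phi_t$ in (3) is nondecreasing and 1-Lipschitz, with values in $[-1,1]$.

(c) Let $D$ solve (1) for these functions. Let $\hat c_t$ be computed from the time-$t$ history and fresh randomness, with $\mathbb E|\hat c_t-D_t|\le\eta$. If $u^i_t$ attains $W^i_t(\hat c_t)$, then $A_\sigma(u)\le A^*_\sigma+T\eta$.

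### 4.2 Two-Point Local Search and Main Results

For $L\ge3$, let $\nu_L$ be the law of $\pm e^{-U}$, where the sign is fair and $U$ is independently uniform on $[0,L]$. The next lemma says that a two-point problem at a random scale captures a substantial part of the whole gap.

**Lemma 3.** For every policy $y$ and every $L\ge3$,
$$
\mathbb E_{\sigma\sim\nu_L}\big[\,|\sigma|A^*_\sigma\,\big]\le-\frac{J(y)-J^*}{6L^2}+6Te^{-L}.
$$

**Algorithm 2: Two-Point Local Search**

1. Set $L=2\ln(100T/\epsilon)$ and $N=\lceil6L^3\rceil$.
2. Draw $\sigma_1,\dots,\sigma_N$ independently from $\nu_L$, and keep them fixed. Let $y^0\equiv0$.
3. For $k=1,\dots,N$, policy $y^k$ acts in period $t$ as follows.
   - Run period $t$ of policy $y^{k-1}$, and form (3) for $y^{k-1}$ and $\sigma_k$.
   - Compute $\hat c_t$ by Algorithm 1 with $\eta=e^{-L}$, on the process augmented by $y^{k-1}$.
   - Let $u^i_t$ attain $W^i_t(\hat c_t)$, update $p^k_t$ by (2), and set $y^k_t=\Pi(y^{k-1}_t+\sigma_kp^k_t)$.
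4. Play $y^N$.

No policy is ever tabulated. Each is evaluated only along the real path and along paths that a later policy simulates.

**Theorem 2.** For every scalar convex control problem and every $\epsilon\in(0,1)$, Algorithm 2 has expected cost at most $J^*+\epsilon$. It makes at most
$$
\exp\big(C\log^6(2T/\epsilon)\big)
$$
simulator calls per period.

Averaging the cost over polynomially many simulated runs also estimates $J^*$ within $2\epsilon$ with high probability.

**Remark 1.** Theorem 2 extends in three ways.

- *Scale.* For decisions in $[0,R]$ and $B$-Lipschitz costs, replace $\epsilon$ by $\epsilon/(BR)$.
- *Capacity limits.* Suppose $y_t-y_{t-1}$ must lie in an observed closed interval $I_t\ni0$. Add $3T\operatorname{dist}(\cdot,I_t)$ to $h_t$. Given the output $y$, play $y'_t=\Pi(y'_{t-1}+\bar a_t)$, where $\bar a_t$ is the point of $I_t$ nearest to $y_t-y_{t-1}$. This is feasible, and $|y'_t-y_t|\le\sum_s\operatorname{dist}(y_s-y_{s-1},I_s)$. The penalty therefore pays for the change in cost.
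- *Integer decisions.* Interpolate the costs linearly between integers, and play $\lfloor y_t+U\rfloor$ with a single $U$ uniform on $[0,1)$. Each decision and each increment is rounded without bias to an adjacent integer, so the expected cost is unchanged.

In particular, the theorem covers capacitated inventory control with backlogging, convex Lipschitz costs and arbitrarily correlated demand. There $y_t$ is the cumulative order.

### 4.3 Multiple Stopping with Any Budget

Theorem 2 applies to multiple stopping after rounding. Before applying it, we can reduce both the budget and the horizon to $\mathrm{poly}(1/\epsilon)$. We split the periods at random into classes with small budgets. Within a class, we discard offers that are very likely to be followed by many offers of nearly the same value.

**Theorem 3.** For every multiple stopping problem and every $\epsilon\in(0,1)$, there is a policy that always selects at most $K$ periods and has expected reward at least $\mathrm{OPT}-\epsilon K$. It makes at most
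$$
\frac TK\exp\big(C\log^6(2/\epsilon)\big)
$$
simulator calls per period.

### 4.4 Why Convexity Is Needed

A scalar decision and an uncontrolled environment are not enough on their own. The following construction adapts secret sharing (Shamir 1979) and the sum-check protocol (Lund et al. 1992).

**Theorem 4.** Let $T$ be even. Allow integer decisions in a range of size $O(T^2)$ and arbitrary costs $h_t,g_t$ with values in $\{0,1\}$. Suppose a planner makes fewer than $2^{T/2}$ simulator calls before its first decision. Then it has expected cost at least $1/2$ on some instance whose optimal cost is $0$.

**Remark 2.** Take the conditional laws of $(y_{t-1},y_t)$ as decision variables. These instances then become multistage linear programs with $O(T^4)$ variables per stage. A feasible fractional policy can be implemented by sampling, so the lower bound still holds. Hence Theorem 2 cannot extend to general convex programs of polynomial dimension.

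## 5 Discussion of Open Directions

**1. A fully polynomial bound.** We do not prove a polynomial bound for general $K$, and we know no superpolynomial lower bound for the convex problem. Our cost is $(1+TQ)^{O(\log^3(2T/\epsilon))}$, where $Q$ is the cost of estimating (1). A faster scalar estimator would lower the exponent 6, but would not remove the outer nesting.

**2. A fixed number of resources.** The proof of Lemma 3 uses the order of the real line. We do not know whether a quasi-polynomial bound holds for two coupled resources.

**3. Practical variants.** The constants rule out a direct implementation. However, Lemma 2 accepts any estimate of $D_t$, including one learned by regression, and charges only its mean absolute error.

## 6 Concluding Remarks

Multiple stopping and scalar convex control can be solved from a simulator at quasi-polynomial cost, with no assumption on the correlations in the environment. The exponential dependence on horizon, budget or accuracy in earlier guarantees is therefore not inherent to these problems. The reason is that a move between two parallel trajectories removes an inverse polylogarithmic fraction of the optimality gap. Without convexity, exponentially many simulations can be necessary.

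## References

AmaniHamedani, A., A. Aouad, S. Işık, T. Kesselheim and A. Saberi (2026). Bayesian optimal stopping: Invincible prophets and achievable philosophers. arXiv:2611.26829.

Bach, F. (2010). Self-concordant analysis for logistic regression. *Electronic Journal of Statistics* 4.

Beck, C., A. Jentzen, K. Kleinberg and T. Kruse (2025). Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. *Applied Mathematics & Optimization* 91.

Bender, C. and J. Schoenmakers (2006). An iterative method for multiple stopping: Convergence and stability. *Advances in Applied Probability* 38.

Cetin, S., Y. Chen and D. A. Goldberg (2025). Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.

Chen, Y. (2021). *Efficient Algorithms for High-Dimensional Data-Driven Sequential Decision-Making.* PhD thesis, Cornell University.

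Goldberg, D. A. and Y. Chen (2018). Polynomial time algorithm for optimal stopping with fixed accuracy. arXiv:1807.02227.

Grill, J.-B., O. Darwiche Domingues, P. Ménard, R. Munos and M. Valko (2019). Planning in entropy-regularized Markov decision processes and games. *NeurIPS*.

Halman, N., D. Klabjan, C.-L. Li, J. Orlin and D. Simchi-Levi (2014). Fully polynomial time approximation schemes for stochastic dynamic programs. *SIAM Journal on Discrete Mathematics* 28.

Kearns, M., Y. Mansour and A. Y. Ng (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49.

Kolmogorov, V. and A. Shioura (2009). New algorithms for convex cost tension problem with application to computer vision. *Discrete Optimization* 6.

Kolodko, A. and J. Schoenmakers (2006). Iterative construction of the optimal Bermudan stopping time. *Finance and Stochastics* 10.

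Kushner, H. J. and P. Dupuis (2001). *Numerical Methods for Stochastic Control Problems in Continuous Time.* Springer.

Lan, G. and Z. Zhou (2021). Dynamic stochastic approximation for multi-stage stochastic optimization. *Mathematical Programming* 187.

Levi, R., R. Roundy, D. Shmoys and V. A. Truong (2008). Approximation algorithms for capacitated stochastic inventory control models. *Operations Research* 56.

Lund, C., L. Fortnow, H. Karloff and N. Nisan (1992). Algebraic methods for interactive proof systems. *Journal of the ACM* 39.

Madow, W. G. (1949). On the theory of systematic sampling, II. *Annals of Mathematical Statistics* 20.

Meinshausen, N. and B. M. Hambly (2004). Monte Carlo methods for the valuation of multiple-exercise options. *Mathematical Finance* 14.

Murota, K. (2003). *Discrete Convex Analysis.* SIAM.

Puterman, M. L. and S. L. Brumelle (1979). On the convergence of policy iteration in stationary dynamic programming. *Mathematics of Operations Research* 4.

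Şen, B., Y. Hu and D. Kuhn (2026). Multistage conditional compositional optimization. arXiv:2604.14075.

Shamir, A. (1979). How to share a secret. *Communications of the ACM* 22.

Shapiro, A. and A. Nemirovski (2005). On complexity of stochastic programming problems. In *Continuous Optimization*. Springer.

Swamy, C. and D. Shmoys (2012). Sampling-based approximation algorithms for multistage stochastic optimization. *SIAM Journal on Computing* 41.

Syed, Y. and G. Wang (2023). Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*.

Zhang, J. and P. Jaillet (2025). Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv preprint.

## Appendix

### A.1 Proof of Lemma 1

Let $r=1-\phi_t'$, which exists almost everywhere and lies in $[0,1]$. Then
$$
\rho_t^\tau(c)=\int r(v)\,\frac{e^{-|v-c|/\tau}}{2\tau}\,dv .
$$

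**(a)** Comparing the two Laplace densities gives
$$
|\rho_t^\tau(v)-\rho_t^\tau(\hat c)|\le\rho_t^\tau(\hat c)\big(e^{|v-\hat c|/\tau}-1\big).
$$
Integrate from $\hat c$ to $c$. The linearization error is at most $\tau\rho_t^\tau(\hat c)(e^{1/2}-3/2)$, and $e^{1/2}-3/2<0.15$.

**(b)** Since $\mathbb E\xi=0$, we have $\partial_\tau\phi_t^\tau(c)=-\mathbb E[\xi\,r(c+\tau\xi)]$. Hence
$$
|\partial_\tau\phi_t^\tau(c)|\le\rho_t^\tau(c)\ln T+\mathbb E(|\xi|-\ln T)^+=\rho_t^\tau(c)\ln T+\frac1T .
$$
For $\tau>0$, the function $\phi_t^\tau(c)$ is continuously differentiable in $(c,\tau)$ with bounded derivatives. We may therefore differentiate the recursion:
$$
\partial_\tau D^\tau_{t-1}=\mathbb E\big[(\partial_\tau\phi_t^\tau)(D_t^\tau)+(1-\rho_t^\tau(D^\tau_t))\,\partial_\tau D_t^\tau\ \big|\ x_{t-1}\big].
$$
Backward induction gives $|\partial_\tau D^\tau_t|\le\ln T+(T-t)/T\le\Lambda$.

Finally, $|\phi_t^\tau-\phi_t|\le\tau$ implies $|D_t^\tau-D_t|\le T\tau$. So $D^\tau$ is continuous at $\tau=0$, and the bound extends to that point. ∎

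### A.2 Proof of Theorem 1

We prove by induction on $j$ that, at every history,
$$
\Pr\big(|\mathrm{Est}_j(x_s)-D_s^{\tau_j}|>\tau_j/4\big)\le\gamma.\tag{4}
$$
For $j=0$ this holds because $|D_s^{\tau_0}|\le1=\tau_0/4$. It is also immediate for $s=T$.

Let $1\le j\le j_*$, and write $\tau=\tau_j$. Condition on one simulated continuation. By the induction hypothesis and Lemma 1(b), each $\hat c_t$ satisfies
$$
|\hat c_t-D_t^\tau|\le\frac{\tau_{j-1}}4+\frac{\tau_{j-1}}8\le\frac\tau2\tag{5}
$$
except with probability $\gamma$. The last inequality uses $\tau\ge7\tau_{j-1}/8$.

Put $\hat\rho_t=\rho_t^\tau(\hat c_t)$ and $\omega_t=\prod_{s<i<t}(1-\hat\rho_i)$, and define
$$
R_t=\phi_t^\tau(D_t^\tau)-\phi_t^\tau(\hat c_t)-(1-\hat\rho_t)(D_t^\tau-\hat c_t).
$$
Unrolling the definition of $Y_s$ gives
$$
Y_s+\sum_{t>s}\omega_tR_t=\sum_{t>s}\big[\omega_t\phi_t^\tau(D_t^\tau)-\omega_{t+1}D_t^\tau\big].
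$$
The weight $\omega_t$ depends only on $x_{t-1}$ and independent randomness. Hence $\mathbb E[\omega_t\phi_t^\tau(D^\tau_t)]=\mathbb E[\omega_tD^\tau_{t-1}]$, and the expectation of the right side telescopes to $D_s^\tau$.

When (5) holds, Lemma 1(a) gives $|R_t|\le0.15\tau\hat\rho_t$. In all cases, $|R_t|\le|D_t^\tau-\hat c_t|\le2$. Since $\sum_t\omega_t\hat\rho_t\le1$,
$$
|\mathbb EY_s-D_s^\tau|\le0.15\tau+2T\gamma\le0.2\tau .
$$
Also $|Y_s|\le2T$. By Chebyshev's inequality, the average of $M$ copies is within $0.05\tau$ of its mean except with probability $\gamma$. Clipping cannot increase the error, so (4) follows.

At level $j_*$, (4) and Lemma 1(b) give
$$
\mathbb E|\mathrm{Est}_{j_*}-D_s|\le\Lambda\tau_{j_*}+\tau_{j_*}/4+2\gamma\le\eta .
$$

The number of calls satisfies $n_0=0$ and $n_j\le M(1+Tn_{j-1})$, so $n_j\le(2MT)^j$. Since $\tau_{j_*}\ge7\eta/(16\Lambda)$, the number $M$ is polynomial in $T/\eta$. Finally, $j_*\le1+8\Lambda\ln(8\Lambda/\eta)$, which gives the stated bound. ∎

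### A.3 Proof of Lemma 2

**(a)** By (2),
$$
p_t-p_{t-1}=(1-p_{t-1})u_t^0+p_{t-1}(u_t^1-1).
$$
Convexity gives
$$
H_t(p_t-p_{t-1})\le(1-p_{t-1})H_t(u_t^0)+p_{t-1}H_t(u_t^1-1),
$$
$$
\tilde g_t(y_t+\sigma p_t)-\tilde g_t(y_t)\le|\sigma|p_tG_t .
$$
So the cost of $y'=y+\sigma p$, measured with $\tilde g$, is at most $J(y)+|\sigma|A_\sigma(u)$.

Replacing $y'$ by $\Pi y'$ raises the total of the $h_t$ terms by at most $2\sum_t|y_t'-\Pi y_t'|$. It lowers the total of the $\tilde g_t$ terms by exactly that amount.

**(b)** Since $|H_t(u-1)-H_t(u)|\le1$, we have $|\phi_t|\le1$.

Each $W_t^i$ is concave and Lipschitz. Where it is differentiable, its derivative equals any minimizer in (3). Let $v$ minimize $H_t(v)+v(G_t+c)$ over $[-1,1]$. By convexity, $\Pi(i+v)$ attains $W_t^i(c)$. So for almost every $c$,
$$
\phi_t'(c)=\Pi(1+v)-\Pi(v)=1-|v|\in[0,1].
$$

**(c)** Consider any switching rule, possibly randomized. By (1), $\mathbb E[p_{t-1}\phi_t(D_t)]=\mathbb E[p_{t-1}D_{t-1}]$. Since $p_0=D_T=0$,
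$$
\mathbb E\sum_t\big[p_tD_t-p_{t-1}\phi_t(D_t)\big]=0 .
$$
Define
$$
e_t^i=H_t(u^i_t-i)+u^i_t(G_t+D_t)-W_t^i(D_t)\ge0 .
$$
Adding the zero sum above to $A_\sigma(u)$ gives
$$
A_\sigma(u)=\mathbb E\sum_tW_t^0(D_t)+\mathbb E\sum_t\big[(1-p_{t-1})e_t^0+p_{t-1}e_t^1\big].
$$
Exact minimizers make every $e^i_t$ vanish, so the first term equals $A_\sigma^*$.

Now let $u_t^i$ attain $W_t^i(\hat c_t)$, and let $u^*$ attain $W^i_t(D_t)$. Optimality of $u_t^i$ gives
$$
e^i_t\le(u_t^i-u^*)(D_t-\hat c_t)\le|D_t-\hat c_t| .
$$
The second term is therefore at most $T\eta$. ∎

### A.4 Proof of Lemma 3

Fix a nonrandomized policy $z$. Put $\Delta_t=z_t-y_t\in[-1,1]$, so that $\Delta_0=0$. Define the chord slopes
$$
a_t=\frac{h_t(z_t-z_{t-1})-h_t(y_t-y_{t-1})}{\Delta_t-\Delta_{t-1}},\qquad b_t=\frac{g_t(z_t)-g_t(y_t)}{\Delta_t},
$$
with $0/0=0$. Then $|a_t|,|b_t|\le1$, and
$$
J(z)-J(y)=\mathbb E\sum_t\big[a_t(\Delta_t-\Delta_{t-1})+b_t\Delta_t\big].\tag{6}
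$$

**Step 1: the profile.** Define
$$
\ell(v)=\frac1{1+e^{L-v}},\qquad\theta=\ell(1)\le e^{1-L},\qquad S(v)=(\ell(v)-\theta)^+ .
$$
The function $S$ is nondecreasing, takes values in $[0,1)$, and vanishes for $v\le1$. We have $\ell'=\ell(1-\ell)$ and $S\le\ell\le S+\theta$. Increments of $S$ are no larger than those of $\ell$. Hence, for $\delta\ge0$,
$$
S(v+\delta)-S(v)\le(1-S(v))\,\delta,\qquad S(v)-S(v-\delta)\le(S(v)+\theta)\,\delta.\tag{7}
$$

**Step 2: a switching rule at each scale.** Fix $\sigma$ with $0<|\sigma|\le1$. Put $v_t=\Delta_t/\sigma$ and $p_t=S(v_t)$, so that $p_0=0$. By the definition of $a_t$,
$$
|\sigma|H_t(v_t-v_{t-1})=a_t\sigma(v_t-v_{t-1}).\tag{8}
$$
We construct an adapted rule with occupancy $p$ such that
$$
|\sigma|\big[(1-p_{t-1})H_t(u^0_t)+p_{t-1}H_t(u_t^1-1)\big]\le a_t\sigma(p_t-p_{t-1})+2\theta.\tag{9}
$$

*Case 1: $p_t=p_{t-1}$.* Take $(u^0_t,u^1_t)=(0,1)$. The left side of (9) is zero.

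*Case 2: $p_t>p_{t-1}$.* Put $\delta=v_t-v_{t-1}>0$ and $\alpha=(p_t-p_{t-1})/(1-p_{t-1})$. Take $(u^0_t,u^1_t)=(\alpha,1)$. By (7), $\alpha\le\delta$, so convexity gives $H_t(\alpha)\le\alpha H_t(\delta)/\delta$. Multiplying by $|\sigma|(1-p_{t-1})$ and using (8) gives (9).

*Case 3: $p_t<p_{t-1}$.* Put $\delta=v_{t-1}-v_t>0$ and $\beta=(p_{t-1}-p_t)/p_{t-1}\le1$. Take $(u^0_t,u^1_t)=(0,1-\beta)$. Let $s=H_t(-\delta)/\delta\in[-1,1]$. Then
$$
H_t(-\beta)\le\beta s+2(\beta-\delta)^+ .
$$
This follows from convexity if $\beta\le\delta$, and from the Lipschitz bound otherwise. In the latter case $\delta<1$, and (7) gives $p_{t-1}(\beta-\delta)\le\theta\delta\le\theta$. By (8), $|\sigma|s=-a_t\sigma$. Multiplying the display by $|\sigma|p_{t-1}$ gives (9).

Next consider the state cost. If $p_t>0$, then $v_t>1$, so $y_t+\sigma$ lies between $y_t$ and $z_t$. Convexity then gives $|\sigma|G_t\le b_t\sigma$.

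Write $f_\sigma(d)=\sigma S(d/\sigma)$. Summing over $t$, we obtain
$$
|\sigma|A^*_\sigma\le\mathbb E\sum_t\big[a_t\big(f_\sigma(\Delta_t)-f_\sigma(\Delta_{t-1})\big)+b_tf_\sigma(\Delta_t)\big]+2T\theta.\tag{10}
$$

**Step 3: averaging over scales.** Let $I=\int_1^\infty S(v)v^{-2}\,dv$. For $v\ge L$ we have $S(v)\ge1/2-e^{-2}\ge1/3$, so $I\ge1/(3L)$.

For $|d|\le1$, only distances $\sigma$ with the sign of $d$ contribute to the average of $f_\sigma(d)$. Thus
$$
\mathbb E_\sigma f_\sigma(d)=\frac{\operatorname{sgn}d}{2L}\int_{e^{-L}}^1S(|d|/s)\,ds .
$$
The substitution $v=|d|/s$ shows that the same integral over $(0,\infty)$ equals $I|d|$. The integrand is at most 1 and vanishes for $s\ge1$. Therefore
$$
\Big|\mathbb E_\sigma f_\sigma(d)-\frac I{2L}\,d\Big|\le\frac{e^{-L}}{2L}.
$$

The variables $a_t$, $b_t$ and $\Delta_t$ do not depend on $\sigma$. Averaging (10) and using (6) gives
$$
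\mathbb E_\sigma\big[|\sigma|A_\sigma^*\big]\le\frac I{2L}\big(J(z)-J(y)\big)+\frac{3Te^{-L}}{2L}+2Te^{1-L}.
$$
For $L\ge3$, the last two terms sum to at most $6Te^{-L}$. Take the infimum over $z$, and use $J^*\le J(y)$ and $I\ge1/(3L)$. ∎

### A.5 Proof of Theorem 2

**Accuracy.** Let $\Gamma_k$ be the expected cost of $y^k$ minus $J^*$, where the expectation includes the random scales. Condition on $\sigma_1,\dots,\sigma_{k-1}$ and apply Theorem 1, Lemma 2 and Lemma 3. Taking expectations gives
$$
\Gamma_k\le\Big(1-\frac1{6L^2}\Big)\Gamma_{k-1}+7Te^{-L}.
$$
Since $\Gamma_0\le2T$ and $N\ge6L^3$,
$$
\Gamma_N\le2Te^{-L}+42L^2Te^{-L}\le44L^2Te^{-L}=0.44\,\epsilon\,L^2e^{-L/2}\le\epsilon .
$$
The last step uses $L^2e^{-L/2}\le16/e^2$.

**Number of calls.** Let $m_k$ bound the number of calls that $y^k$ makes in one period, including those of earlier policies. Thus $m_0=0$.

The augmented history for $y^k$ records $x_t$ and all $y^j_s,p^j_s$ with $j\le k$ and $s\le t$. All estimates use fresh randomness, so this record determines the law of the future. One continuation of it costs at most $1+Tm_k$ calls: draw one path and run the policy along it.

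With $Q=Q(T,e^{-L})$, we get $m_{k+1}\le m_k+Q(1+Tm_k)$. Hence
$$
1+Tm_N\le(1+TQ)^N .
$$
Both $N$ and $\log(1+TQ)$ are $O(L^3)$, which proves the bound. ∎

### A.6 Proof of Theorem 3

Put $n=\lceil7/\epsilon\rceil$. We refer to periods as offers.

**Step 1: reduction to convex control.** Consider an instance with budget $k$ and horizon $T'$. Let $\bar a$ denote $a$ clipped to $[0,1/k]$, and set
$$
g_t=0,\qquad h_t(a)=-Z_t\bar a+(-a)^+ .
$$
The successive slopes of $h_t$ are $-1,-Z_t,0$, so it is convex and 1-Lipschitz. Taking $y_t$ to be the number of selections divided by $k$ shows that $J^*\le-\mathrm{OPT}/k$.

Run Algorithm 2 with accuracy $1/n$, and write $a_t=y_t-y_{t-1}$. Define
$$
w_t=\min\Big\{\bar a_t,\ 1-\sum_{s<t}w_s\Big\}.
$$
Since $y_{T'}\le1$, we have $\sum_t\bar a_t\le1+\sum_t(-a_t)^+$. It follows that $\sum_t(\bar a_t-w_t)\le\sum_t(-a_t)^+$, and so
$$
\sum_tZ_tw_t\ge-\sum_th_t(a_t).
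$$

We round by systematic sampling (Madow 1949). Draw one $U$ uniform on $[0,1)$, and select offer $t$ when $\lfloor U+k\sum_{s\le t}w_s\rfloor$ increases. At most $k$ offers are selected, and offer $t$ is selected with conditional probability $kw_t$.

This policy loses at most $k/n$. It makes at most $\exp(C\log^6(2nT'))$ calls per period.

**Step 2: shortening the horizon.** Consider an instance with budget $k$ and horizon $T_1$. The *level* of offer $t$ is $\lfloor nZ_t\rfloor$. An offer is *late* if fewer than $k$ later offers have its level. Let $\lambda_t$ be the probability, given $x_t$, that offer $t$ is late.

On seeing $x_t$, draw $R=nk^2$ continuations, and *keep* the offer if it is late in at least one of them. The probability of keeping it is $\kappa_t=1-(1-\lambda_t)^R$, and
$$
R\lambda_t(1-\kappa_t)\le\kappa_t\le R\lambda_t.\tag{11}
$$
Every path has at most $k(n+1)$ late offers. So the expected number of kept offers is at most $Rk(n+1)$. By Markov's inequality, more than $T_2=nRk(n+1)$ are kept with probability at most $1/n$.

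The *reduced instance* consists of the first $T_2$ kept offers, padded with zero rewards. Its $i$-th history contains everything observed up to the $i$-th kept offer. One continuation of it costs at most $1+RT_1$ calls. We claim that its optimum is at least $\mathrm{OPT}-3k/n$.

To see this, run an optimal policy $\pi$ for the unreduced instance virtually. Whenever $\pi$ selects an offer, open a request at that offer's level. Select a kept offer whenever a request at its level is open, including one just opened, and close one such request. Each closed request loses at most $1/n$.

Ignore the truncation at $T_2$ for now, and suppose a request remains open at the end. Consider only offers of its level. Let $s$ be the last time a request was opened while none was open. From $s$ onward, every kept offer closes a request. So the number of kept offers in $[s,T_1]$ is smaller than the number of requests opened there.

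That number of requests is at most the minimum of $k$ and the number of offers in $[s,T_1]$. This minimum is the number of late offers in $[s,T_1]$. Hence some late offer $t\ge s$ is not kept, and fewer than $k$ offers are kept in $[s,t)$.

Now fix $i\le k$, and let $s$ be the $i$-th selection time of $\pi$, if it exists. Let $I_t$ indicate that

- $t\ge s$,
- offer $t$ has the level of offer $s$, and
- fewer than $k$ offers of that level are kept in $[s,t)$.

The indicator $I_t$ is determined by $x_t$ and the earlier keeping decisions. Given these, keeping offer $t$ is independent of its being late. By (11), the event in the previous paragraph, for this $s$, has probability at most
$$
\sum_t\mathbb E[I_t(1-\kappa_t)\lambda_t]\le\frac1R\sum_t\mathbb E[I_t\kappa_t]\le\frac kR .
$$
The last inequality holds because at most $k$ kept offers have $I_t=1$.

By a union bound over $i$, all requests close except with probability $k^2/R=1/n$. Rounding to levels, unclosed requests and truncation each cost at most $k/n$. This proves the claim.

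Applying Step 1 to the reduced instance gives total loss at most $4k/n$. The number of calls per period is at most $T_1\exp(C\log^6(2nk))$.

**Step 3: reducing the budget.** If $K\le2n^2$, Step 2 already proves the theorem. Otherwise put
$$
B=\lfloor K/n^2\rfloor,\qquad k=\lfloor K/B\rfloor\in[n^2,2n^2].
$$
Divide time into blocks of length $B$, padding with zero rewards. In each block, assign the offers to $B$ classes by an independent uniform cyclic shift, drawn in advance.

Given the shifts, each class is a multiple stopping instance with horizon $T_1=\lceil T/B\rceil\le4n^2T/K$. It observes the full history at each of its offers. Run the policy of Step 2 in each class with budget $k$. At most $Bk\le K$ offers are selected, and only one class acts in each period.

It remains to compare optima. A class can copy the selections of an optimal policy for the original instance until its own budget runs out. Given the path, the number $Y$ of those selections falling in the class is a sum of independent Bernoulli variables with mean at most $K/B<k+1$. Therefore
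$$
\mathbb E(Y-k)^+\le1+\sqrt{k+1}\le3\sqrt k .
$$
The expected sum of the class optima is thus at least $\mathrm{OPT}-3B\sqrt k\ge\mathrm{OPT}-3K/n$.

Step 2 loses a further $4Bk/n\le4K/n$. The total loss is at most $7K/n\le\epsilon K$. The number of calls per period is at most $(T/K)\exp(C\log^6(2/\epsilon))$. ∎

### A.7 Proof of Theorem 4

Write $T=2m$, and choose a prime $q$ with $2m+3\le q\le4m+6$.

**The process.** Consider the tree of sequences of nonzero elements of $\mathbb F_q$ of length at most $m$. An instance consists of a root value $s_\emptyset\in\mathbb F_q$ and a slope $a_v\in\mathbb F_q$ at each internal node $v$. Define
$$
s_{vr}=s_v+a_vr .
$$
Odd periods reveal nothing. Period $2i$ reveals an independent uniform nonzero $r_i$. The last period also reveals the leaf value $s_{r_1\cdots r_m}$. We draw $s_\emptyset$ and all slopes independently and uniformly.

**The costs.** Encode a pair $(c,b)\in\{0,\dots,q-1\}^2$ as $y=c+2qb$. The difference of two codes determines both $c'-c$ and $b'-b$. Each requirement below therefore concerns either the current decision alone or its increment alone.

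- Every decision is a valid code.
- In each odd period after the first, $c'=c$.
- In period $2i$, $b'=0$ and $(c'-c)+r_i(b'-b)\equiv0\pmod q$.
- In the last period, $c'=s_{r_1\cdots r_m}$.

Let $g_t$ and $h_t$ be the indicators of violating the requirements on decisions and on increments, respectively.

At zero cost, the planner first chooses a claim $c_0$. It then chooses each $b_i$ before seeing $r_i$, and the claim becomes $c_i=c_{i-1}+b_ir_i$. Choosing $c_0=s_\emptyset$ and $b_i=a_{r_1\cdots r_{i-1}}$ has cost zero, so every instance has optimum zero.

**A wrong claim is rarely repaired.** The error $e_i=c_i-s_{r_1\cdots r_i}$ satisfies
$$
e_i=e_{i-1}+(b_i-a_{r_1\cdots r_{i-1}})r_i .
$$
If $e_{i-1}\ne0$, at most one value of $r_i$ makes $e_i=0$. Hence
$$
\Pr(\text{zero cost})\le\Pr(c_0=s_\emptyset)+\frac m{q-1}.\tag{12}
$$

**Few leaves reveal nothing about the root.** We claim that for any set of fewer than $2^m$ leaves, some instance has $s_\emptyset=1$ and value zero on all those leaves. We use induction on the depth. At depth zero the set is empty.

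For the induction step, at most one child $r$ of the root has $2^{m-1}$ or more of the leaves below it. If there is such a child, set $a_\emptyset=-1/r$ and set all slopes in its subtree to zero. Otherwise choose $a_\emptyset$ arbitrarily. For every other child, multiply the assignment from the induction hypothesis by that child's value. This proves the claim.

Leaf values are linear in the instance. Adding multiples of this assignment shows that the joint law of any fixed set of fewer than $2^m$ leaf values does not depend on $s_\emptyset$.

Each simulator call reveals at most one leaf value. Fix the planner's coins and the simulator's draws of the $r_i$. A given transcript before the first decision then occurs exactly when its leaves take the recorded values. Its probability does not depend on $s_\emptyset$, so $\Pr(c_0=s_\emptyset)\le1/q$.

By (12), the probability of zero cost is at most $(m+1)/(q-1)\le1/2$. The expected cost, averaged over instances, is therefore at least $1/2$, and the same holds for some fixed instance. ∎
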